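\documentclass[11pt]{article}
\usepackage{cite}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Error Bounds of Merit Functions and a Confidence Threshold for Linear Convergence in Convex Vector Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace*{-9mm}
\begin{center}
\begin{minipage}{0.95\textwidth}
{\bf Abstract.} For one convex Lipschitz function, a linear error bound makes a deterministic subgradient method converge linearly, at a rate independent of the dimension. We study the corresponding question for convex vector optimization with $m\ge2$ objectives. The objective map is $L$-Lipschitz, and the oriented distance merit function $\theta$ satisfies $d(x,E_w)\le\tau\theta(x)$, where $E_w$ is the weakly efficient set. Fix $m$ and $\kappa=L\tau\ge96m$, and count first-order oracle calls in the worst case over all dimensions and all compact convex feasible sets. We prove that the cost of reducing $\theta$ to relative accuracy $\eps$ with probability $p$ is $\Theta(\log(1/\eps))$ if $0<p\le(12\kappa)^{-(m-1)}$, and $\Theta(\eps^{-2})$ if $p>(25m/\kappa)^{m-1}$. The second order is the same as without an error bound. Thus, already for two objectives, the error bound does not improve the order of complexity of deterministic methods that return one point. It gives an exponential speed-up at confidence of order $\kappa^{-(m-1)}$, and also for randomized methods that return a list of order $\kappa^{m-1}$ points. We further prove that one sufficiently long proximal step with a uniformly random weight lands exactly in $E_w$ with probability at least $(1+5\kappa)^{-(m-1)}$.
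\end{minipage}
\end{center}

\section{Introduction}

Error bounds go back to Hoffman \cite{Hoffman}, and much of their interest comes from their consequences for algorithms. Suppose that a convex $L$-Lipschitz function $f$ has weak sharp minima, that is,
\[
d(x,\operatorname{argmin}f)\le\tau\,(f(x)-\min f).
\]
Then the proximal point method terminates finitely \cite{Ferris,BF}. Moreover, subgradient methods reach relative accuracy $\eps$ in $O((L\tau)^2\log(1/\eps))$ steps, whatever the number of variables \cite{Polyak,Goffin,YangLin}; see also \cite{RA,JM}. Without the error bound, the optimal number of steps has order $\eps^{-2}$ \cite{NY}.

For the vector problem $\operatorname{Min}_C\{F(x):x\in A\}$, the counterpart of $f-\min f$ is the merit function
\[
\theta(x)=\sup_{a\in A}\bigl(-\Delta_C(F(x)-F(a))\bigr)
\]
of Liu, Ng and Yang \cite{LNY}, where $\Delta_C$ is the oriented distance to the ordering cone. Its zeros in $A$ form the weakly efficient set $E_w$. For the Pareto order it is the function $u_0$ of Tanabe, Fukuda and Yamashita \cite{TFY1}, which is widely used to state convergence rates. The counterpart of weak sharpness is the error bound
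\begin{equation}\label{EB}
d(x,E_w)\le\tau\,\theta(x),\qquad\forall x\in A.
\end{equation}
For linear $F$, this property was related to linear regularity in \cite{LNY}; see also Deng and Yang \cite{DY} on multicriteria linear programs. Han \cite{Han1,Han2} recently gave many further criteria in terms of slopes, directional derivatives and stability. Among the directions left open in \cite{Han1} are nonlinear objectives and the design of efficient methods from the error bound.

The algorithmic results known to us use other hypotheses. Linear rates for multiobjective descent methods have been proved for smooth or composite objectives under strong convexity or a Polyak--\L ojasiewicz inequality \cite{TFY2,CTY}. Such an inequality bounds $\theta$ by a quantity that can be computed locally, which \eqref{EB} does not do. Finite termination of a proximal method is proved in \cite{PQ} under a sharpness condition relative to a single objective vector. The lower bounds of Sampaio \cite{Sampaio} concern smooth problems and are transferred from scalar instances.

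The scalar argument breaks down for a simple reason. Suppose that $d(x,E_w)\le r$. By approximately minimizing finitely many weighted sums near $x$, one obtains a list that contains a point within $r/2$ of $E_w$. But the values of $F$ on this list may be incomparable, and $\theta$ cannot be evaluated locally, so one does not know from which point to restart. Keeping all the points multiplies the work by a constant at each scale, and guessing divides the probability of success by a constant at each scale. Either way one loses a power of $\eps$.

We show that a loss in probability is unavoidable, but that it can be made independent of $\eps$. Throughout, $F$ is $C$-convex and $L$-Lipschitz with values in $\R^m$, $m\ge2$, the cone $C$ is closed, convex, pointed and solid, \eqref{EB} holds, and $\kappa=L\tau\ge1$. We obtain three results.

First, finite termination holds with positive probability. If $x\in A$, $\lambda>12\tau\,d(x,E_w)$, and $v$ is a uniformly random weight, then the proximal step from $x$ for $\langle v,F\rangle$ with parameter $\lambda$ is exactly weakly efficient with probability at least $(1+5\kappa)^{-(m-1)}$ (Theorem \ref{T:prox}).

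Second, linear convergence holds with positive probability. Given $L$, $\kappa$ and a bound $R\ge d(x_0,E_w)$, a randomized method uses at most
\[
(11\kappa)^{50m^2}\bigl(1+\ln(1/\eps)\bigr)
\]
oracle calls and returns a point within $\eps R$ of $E_w$ with probability at least $(12\kappa)^{-(m-1)}$ (Theorem \ref{T:upper}). For fixed $m$ the cost is polynomial in $\kappa$ and independent of the number of variables. This is a statement about oracle complexity, and we do not propose the method for practical use.

Third, the order $\kappa^{-(m-1)}$ cannot be improved. Let $\kappa\ge96m$. In sufficiently high dimension, every method that achieves $\theta\le\eps LR$ with probability greater than $(25m/\kappa)^{m-1}$ needs $\lfloor(8\kappa^2\eps)^{-2}\rfloor$ calls, even when $A$ lies in the ball of radius $R$ about $x_0$ (Theorem \ref{T:lower}). For deterministic methods, dimension $m+O(\eps^{-2})$ suffices. For randomized methods our proof uses exponentially many variables.

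For fixed $m$ and $\kappa\ge 96m$, the dimension-independent complexity therefore jumps from $\Theta(\log(1/\eps))$ to $\Theta(\eps^{-2})$ as the required confidence increases. Theorem \ref{T:main} locates the transition up to a factor depending only on $m$. There is no such transition for one objective.

Section 2 fixes the notation and the oracle model. Section 3 proves a volume estimate for random weights and deduces finite termination. Section 4 constructs the linearly convergent method, and Section 5 proves the lower bounds. Section 6 combines these results and treats lists and linear objectives. Section 7 lists open questions.

\section{Preliminaries}

\subsection{Basic notation}

The space $\R^n$ is Euclidean, and $B(x,r)$ is the closed ball. Let $m\ge2$, let $C\subseteq\R^m$ be a closed convex pointed cone with nonempty interior, and fix $e\in\intr C$. The dual cone $C^+$ has the base
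\[
K:=\{v\in C^+:\langle v,e\rangle=1\},
\]
a compact convex set of dimension $m-1$. Its elements are called \emph{weights}. A \emph{uniformly random weight} is distributed according to the normalized $(m-1)$-dimensional volume on $K$. We give $\R^m$ the norm $\|y\|=\max_{v\in K}|\langle v,y\rangle|$ and write $\|\cdot\|_*$ for the dual norm. Then $K=\{v\in C^+:\|v\|_*=1\}$. For $C=\R^m_+$ and $e=(1,\dots,1)$, we get the unit simplex and the maximum norm. By the usual packing argument, $K$ contains a $\delta$-net for $\|\cdot\|_*$ with at most $(1+2/\delta)^m$ points.

Let $A\subseteq\R^n$ be nonempty, closed and convex. For $F:\R^n\to\R^m$ and $v\in\R^m$, put $f_v:=\langle v,F(\cdot)\rangle$. We assume that $F$ is $C$-convex and $L$-Lipschitz. This means that $f_v$ is convex and $L$-Lipschitz for every $v\in K$. The weakly efficient set is
\[
E_w:=\{x\in A:F(x)\notin F(A)+\intr C\}.
\]
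It is closed, and we assume that it is nonempty. We abbreviate $d(x):=d(x,E_w)$.

\subsection{The merit function}

The oriented distance is $\Delta_C(y)=d(y,C)-d(y,\R^m\setminus C)$. It satisfies $-\Delta_C(y)=\min_{v\in K}\langle v,y\rangle$; see \cite{LNY,Han1}. Hence
\[
\theta(x)=\sup_{a\in A}\min_{v\in K}\bigl(f_v(x)-f_v(a)\bigr).
\]
On $A$, this function is nonnegative, is $L$-Lipschitz, and vanishes exactly on $E_w$. In particular $\theta\le Ld$. Another choice of norm on $\R^m$ changes $\theta$ on $A$ by at most a constant factor.

Since $K$ is compact, Sion's minimax theorem \cite{Sion} gives
\begin{equation}\label{dual}
\theta(x)=\min_{v\in K}\Bigl(f_v(x)-\inf_Af_v\Bigr).
\end{equation}
For linear $F$ this is the dual representation in \cite{Han1}. Let $K(x)$ be the nonempty set of weights attaining the minimum. We shall repeatedly use the consequence
\begin{equation}\label{super}
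\theta(y)-\theta(x)\le f_q(y)-f_q(x),\qquad\forall x,y\in A,\ \forall q\in K(x).
\end{equation}

\subsection{The oracle model}

An \emph{oracle} is a fixed map that assigns to $(x,v)\in A\times K$ the vector $F(x)$ and a subgradient of $f_v$ at $x$. A \emph{method} is given $C$, $e$, $A$, a point $x_0\in A$, and numbers $L,R>0$, $\kappa\ge1$ and $\eps\in(0,1)$. It learns about $F$ only through the oracle, and it returns a point of $A$ or a list of such points. It may use random numbers, and its decisions are measurable. Only oracle calls are counted. In particular, projections onto known convex sets are free.

\begin{definition}
The class $\mathcal P(\kappa)$ consists of all problems as above, of any dimension $n$ and with any oracle, such that $A\subseteq B(x_0,R)$ and \eqref{EB} holds with $\tau=\kappa/L$. An \emph{$\eps$-solution} is a point $x\in A$ with $\theta(x)\le\eps LR$. For $p\in(0,1]$, let $\mathcal N_\kappa(\eps,p)$ be the least $N$ such that some method, on every problem in $\mathcal P(\kappa)$, makes at most $N$ calls and returns one point that is an $\eps$-solution with probability at least $p$.
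\end{definition}

\begin{lemma}[{\cite[Theorem 3.2]{Bubeck}}]\label{L:sub}
Let $Q\subseteq B(x,\rho)$ be closed and convex with $x\in Q$, and let $f$ be convex with subgradients of norm at most $L'$ on $Q$. For $\delta>0$, the projected subgradient method finds $y\in Q$ with $f(y)\le\min_Qf+\delta$ using $\lceil(L'\rho/\delta)^2\rceil$ subgradients.
\end{lemma}

Applying this lemma to any one $f_v$ and using \eqref{dual}, we get, without using the error bound,
\begin{equation}\label{trivial}
\mathcal N_\kappa(\eps,1)\le\lceil\eps^{-2}\rceil .
\end{equation}

\section{Random weights and finite termination}

In the proofs of Sections 3 and 4 we divide $F$ by $L$, so that $L=1$ and $\tau=\kappa\ge1$. The set $A$ need not be bounded. Put
\[
\mu:=\frac1{5\kappa},\qquad p_0:=\Bigl(\frac{\mu}{1+\mu}\Bigr)^{m-1}=(1+5\kappa)^{-(m-1)},
\]
and, for $u\in\mu K$, define
\[
H_u:=\theta+f_u .
\]
The function $f_u$ is $\mu$-Lipschitz, while $\theta\ge5\mu d$. Therefore
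\begin{equation}\label{penalty}
H_u(y)\ge H_u(z)+4\mu\,d(y)
\end{equation}
whenever $y\in A$ and $z$ is a point of $E_w$ nearest to $y$. So minimizing $H_u$ leads to $E_w$, but $H_u$ is not available to a method. The next lemma replaces it by a weighted sum. Its proof is a discrete analogue of the contact set argument behind the Alexandrov--Bakelman--Pucci estimate \cite{CC}.

\begin{lemma}\label{L:transfer}
Let $(y_i,c_i)_{i\in I}$ be a nonempty finite family in $A\times\R$, and let $v$ be a uniformly random weight. With probability at least $p_0$, there exists $u\in\mu K$ such that every minimizer of $i\mapsto(1+\mu)f_v(y_i)+c_i$ also minimizes $i\mapsto H_u(y_i)+c_i$.
\end{lemma}

\begin{proof}
Choose $q_i\in K(y_i)$. Let $U_i$ be the set of $u\in\mu K$ for which $i$ minimizes $j\mapsto H_u(y_j)+c_j$. These compact sets cover $\mu K$. Since $K$ is convex, $q_i+U_i\subseteq(1+\mu)K$. On $(1+\mu)K$ consider the affine functions $P_i(w):=f_w(y_i)+c_i$.

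If $u\in U_i$ and $w=q_i+u$, then \eqref{super} gives, for every $j$,
\begin{equation}\label{cell}
P_j(w)-P_i(w)\ge\bigl(H_u(y_j)+c_j\bigr)-\bigl(H_u(y_i)+c_i\bigr)\ge0 .
\end{equation}
Thus $i$ minimizes $j\mapsto P_j(w)$, and every minimizer $j$ has $u\in U_j$. Hence $v$ has the required property whenever $(1+\mu)v\in\bigcup_i(q_i+U_i)$.

If $P_i$ and $P_j$ are identical, then \eqref{cell} shows that $U_i=U_j$. Keep one index for each distinct affine function. The retained sets $U_i$ still cover $\mu K$. For retained indices $i\ne j$, the intersection of $q_i+U_i$ and $q_j+U_j$ lies in $\{P_i=P_j\}$, which has zero $(m-1)$-dimensional volume. Summing over the retained indices, we obtain
\[
\vol\bigcup_i(q_i+U_i)=\sum_i\vol U_i\ge\mu^{m-1}\vol K .
\]
It remains to divide by $\vol((1+\mu)K)=(1+\mu)^{m-1}\vol K$.
\end{proof}

\begin{theorem}\label{T:prox}
Assume \eqref{EB} with $\kappa=L\tau\ge1$. Let $x\in A$ and $\lambda>12\tau\,d(x,E_w)$. For $v\in K$, let $y(v)$ be the minimizer over $A$ of $f_v+\|\cdot-x\|^2/(2\lambda)$. If $v$ is a uniformly random weight, then
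\[
\Prob\bigl(y(v)\in E_w\bigr)\ge(1+5\kappa)^{-(m-1)}.
\]
\end{theorem}

\begin{proof}
Let $L=1$. Put $\rho:=\lambda/(1+\mu)$ and $c(y):=\|y-x\|^2/(2\rho)$. Then $y(v)$ is the unique minimizer of $(1+\mu)f_v+c$, and it depends continuously on $v$. Since $1+\mu\le6/5$, we have $2d(x)/\rho<\mu$.

We claim that, for $u\in\mu K$, every minimizer $y$ of $H_u+c$ over $A$ lies in $E_w$. Let $t:=\|y-x\|$. Comparison with a point of $E_w$ nearest to $x$ gives
\[
\frac{t^2-d(x)^2}{2\rho}\le\mu\,(t+d(x)),
\]
and so $t\le d(x)+2\mu\rho$. Also $d(y)\le t+d(x)$. If $z\in E_w$ is nearest to $y$, then \eqref{penalty} yields
\[
4\mu\,d(y)\le c(z)-c(y)\le d(y)\,\frac{2t+d(y)}{2\rho}\le d(y)\Bigl(3\mu+\frac{2d(x)}\rho\Bigr).
\]
Hence $d(y)=0$, as claimed.

Let $Y_1\subseteq Y_2\subseteq\cdots$ be nonempty finite subsets of $A$ with dense union. Suppose that $u_j\to u$ in $\mu K$ and that $y_j$ minimizes $H_{u_j}+c$ over $Y_j$. Then $(y_j)$ is bounded, because $c$ grows quadratically, and its cluster points minimize $H_u+c$ over $A$. The same holds along subsequences, and for the functions $(1+\mu)f_v+c$. Fix $\delta>0$. By compactness of $K$, the following therefore hold for all large $j$:
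\begin{itemize}
\item[(a)] for every $u\in\mu K$, all minimizers of $H_u+c$ over $Y_j$ are within $\delta$ of $E_w$;
\item[(b)] for every $v\in K$, all minimizers of $(1+\mu)f_v+c$ over $Y_j$ are within $\delta$ of $y(v)$.
\end{itemize}
Lemma \ref{L:transfer} gives $\Prob(d(y(v))\le2\delta)\ge p_0$. Letting $\delta\downarrow0$ completes the proof.
\end{proof}

\section{Linear convergence under an error bound}

Theorem \ref{T:prox} does not by itself give a linear rate. The proximal subproblem is nonsmooth and need not be sharp, and restarting with a fresh weight would cost a factor $p_0$ each time. The following theorem avoids this repeated loss.

\begin{theorem}\label{T:upper}
Assume \eqref{EB} with $\kappa=L\tau\ge1$. Let $x_0\in A$, $d(x_0,E_w)\le R$ and $\eps\in(0,1)$. There is a randomized method that makes at most
\[
(11\kappa)^{50m^2}\bigl(1+\ln(1/\eps)\bigr)
\]
oracle calls and returns $\hat x\in A$ such that
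\[
\Prob\bigl(d(\hat x,E_w)\le\eps R\bigr)\ge\tfrac12(1+5\kappa)^{-(m-1)}\ge(12\kappa)^{-(m-1)}.
\]
\end{theorem}

The proof has three parts. We construct a deterministic tree of restarts in which each path branches a bounded number of times. We then put costs on its edges so that every leaf minimizing $H_u$ plus cost is close to $E_w$. This allows a single application of Lemma \ref{L:transfer} to all the leaves. Finally, we find the best leaf for a random weight while exploring only a small part of the tree.

\subsection{A tree of restarts}

Put
\[
J:=(11\kappa)^m\ge121\kappa^2,\qquad\alpha:=J^{-2}.
\]
Fix a $\mu$-net $\Gamma\subseteq K$ with $|\Gamma|\le J$, and an $(\alpha^3/15)$-net $\Gamma'\subseteq K$ with $2\le M:=|\Gamma'|\le J^{7m}$. For each $z\in E_w$, choose $v(z)\in K(z)$ and a \emph{label} $\pi(z)\in\Gamma$ with $\|\pi(z)-v(z)\|_*\le\mu$. Note that $z$ minimizes $f_{v(z)}$ over $A$. Labels are used only in the analysis.

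To \emph{test} $q\in\Gamma$ at $y\in A$ and scale $s>0$, use Lemma \ref{L:sub} to compute a point $y'$ that minimizes $f_q$ over $A\cap B(y,s)$ up to an error $\mu s$. We say that $q$ \emph{passes} if $f_q(y)-f_q(y')\le2\mu s$.

\begin{lemma}\label{L:test}
Let $z\in E_w$, and test $\pi(z)$ at $y$ and scale $s$.
\begin{itemize}
\item[(i)] If $\|z-y\|\le\mu s$, then $\pi(z)$ passes.
\item[(ii)] If $\pi(z)$ passes and $\|z-y\|=d(y)$, then $d(y)<s$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $q=\pi(z)$ and $v=v(z)$.

(i). Since $f_v(y')\ge f_v(z)$, we have
\[
f_q(y)-f_q(y')\le f_v(y)-f_v(y')+\mu s\le f_v(y)-f_v(z)+\mu s\le2\mu s .
\]

(ii). Suppose that $d(y)\ge s$. Since $q$ passes, $f_q\ge f_q(y)-3\mu s$ on $A\cap B(y,s)$. Convexity along $[y,z]$ gives $f_q(y)-f_q(z)\le3\mu\,d(y)$. Hence
\[
5\mu\,d(y)\le\theta(y)\le f_v(y)-f_v(z)\le4\mu\,d(y),
\]
which is impossible.
\end{proof}

For $D\subseteq\Gamma$, put
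\[
\eta(D):=3\mu-\frac{\mu|D|}{J}\in[2\mu,3\mu].
\]
Each node of the tree carries a triple $(x,r,D)$, with center $x\in A$, radius $r>0$ and $D\subseteq\Gamma$. Different nodes may carry the same triple. The root is $(x_0,R,\Gamma)$. A node is a \emph{leaf} if $r\le\mu\eps R/15$. Any other node is \emph{expanded} as follows.
\begin{enumerate}
\item For each $w\in\Gamma'$, use Lemma \ref{L:sub} to compute a point $y_w$ that minimizes $(1+\mu)f_w+\eta(D)\|\cdot-x\|$ over $A\cap B(x,3r)$ up to an error $\alpha^3r/2$.
\item For each $w\in\Gamma'$, let $D_w$ be the set of $q\in D$ that pass the test at $y_w$ and scale $\alpha r$.
\item If $D_w=D$ for some $w$, take the first such $w$ in a fixed order. The node is then \emph{forced}, and its only child is $(y_w,\alpha r,D)$.
\item Otherwise the node is \emph{branching}, and its $M$ children are $(y_w,\alpha^2r,D_w)$, $w\in\Gamma'$.
\end{enumerate}
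The tree is finite and involves no randomness. The set $D$ shrinks strictly at each branching, so a path from the root contains at most $J$ branching nodes.

\begin{lemma}\label{L:tree}
Let $(x,r,D)$ be a node.
\begin{itemize}
\item[(i)] Every $z\in E_w\cap B(x,\mu r/\alpha)$ satisfies $\pi(z)\in D$.
\item[(ii)] If the node is forced and $d(x)\le15r/\mu$, then its child $(y,\alpha r,D)$ satisfies $d(y)<\alpha r$.
\item[(iii)] If the node is branching, $u\in\mu K$ and $z\in A\cap B(x,3r)$, then the center $y$ of some child satisfies
\[
H_u(y)+\eta(D)\|y-x\|\le H_u(z)+\eta(D)\|z-x\|+\alpha^3r .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i). This is clear at the root. Assume it for $(x,r,D)$. The ball to be considered for a child has radius at most $\mu r$, so it lies in $B(x,4r)\subseteq B(x,\mu r/\alpha)$. Thus all relevant labels belong to $D$, which settles the forced case. In the branching case the ball is $B(y_w,\mu\alpha r)$, and these labels belong to $D_w$ by Lemma \ref{L:test}(i).

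(ii). Let $z\in E_w$ be nearest to $y$. Then
\[
\|z-x\|\le d(x)+6r\le17r/\mu\le\mu r/\alpha .
\]
By (i), $\pi(z)\in D$. All elements of $D$ passed the test at $y$, so Lemma \ref{L:test}(ii) applies.

(iii). Take $q\in K(z)$, and take $w\in\Gamma'$ within $\alpha^3/15$ of $(q+u)/(1+\mu)\in K$. Put $y=y_w$. By \eqref{super} and $\|y-z\|\le6r$,
\[
H_u(y)-H_u(z)\le f_{q+u}(y)-f_{q+u}(z)\le(1+\mu)\bigl(f_w(y)-f_w(z)\bigr)+\alpha^3r/2 .
\]
The assertion now follows from the definition of $y_w$.
\end{proof}

\subsection{Costs and optimal leaves}

We call a system of edge costs \emph{admissible} if, for every node $(x,r,D)$, the following hold:
\begin{itemize}
\item if the node is forced, the edge to its child costs $-8r$;
\item if the node is branching, the edge to a child with center $y$ costs $\eta(D)\|y-x\|$ plus a number in $[0,\alpha^3r]$.
\end{itemize}
The negative cost compensates for a forced move, which may increase $f_u$. The growth of $\eta$ along a path makes it expensive to postpone a move to a later branching.

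Let $c(\nu,\omega)$ be the total cost of the path from a node $\nu$ to a descendant $\omega$, and let $x_\omega$ be the center of $\omega$. For $\Phi:A\to\R$, define
\[
W_\Phi(\nu):=\min\{\Phi(x_\omega)+c(\nu,\omega):\ \omega\text{ is a leaf of the subtree rooted at }\nu\}.
\]
A leaf is \emph{$\Phi$-optimal} if it attains this minimum for the root.

Suppose that the costs are admissible, and let $\nu=(x,r,D)$. An edge leaving $\nu$ has cost in $[-8r,2r]$, and the radius of a child is at most $\alpha r$. Hence every downward path from $\nu$ has cost in $[-9r,3r]$, and its centers stay in $B(x,4r)$. Consequently, for every $(1+\mu)$-Lipschitz $\Phi$,
\begin{equation}\label{crude}
\Phi(x)-14r\le W_\Phi(\nu)\le\Phi(x)+8r .
\end{equation}

\begin{proposition}\label{P:leaves}
For admissible costs and any $u\in\mu K$, every $H_u$-optimal leaf $\omega$ satisfies $d(x_\omega)\le\eps R$.
\end{proposition}

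\begin{proof}
Write $H=H_u$ and $W=W_H$. For $\eta\in[2\mu,3\mu]$, put
\[
V_\eta(x):=\min_{z\in E_w}\bigl(f_u(z)+\eta\|z-x\|\bigr).
\]
The minimum is attained because $\eta>\mu$, and $V_\eta$ is $\eta$-Lipschitz. Comparing a minimizer $z$ with a point of $E_w$ nearest to $x$, we get $(\eta-\mu)\|z-x\|\le(\eta+\mu)d(x)$. Thus
\begin{equation}\label{near}
\|z-x\|\le3d(x).
\end{equation}
By \eqref{penalty} and the definition of $V_\eta$, for $2\mu\le\eta\le\eta'\le3\mu$ we have on $A$
\begin{equation}\label{V}
H\ge V_\eta+\mu d,\qquad V_{\eta'}\ge V_\eta+(\eta'-\eta)d .
\end{equation}

\noindent\textbf{Step 1.} Every node $\nu=(x,r,D)$ satisfies
\begin{equation}\label{stay}
W(\nu)\le H(x)+\alpha r .
\end{equation}
For a leaf, $W(\nu)=H(x)$. For a forced node, any leaf below it gives
\[
W(\nu)\le H(x)+5r-8r+3\alpha r\le H(x).
\]
For a branching node, apply Lemma \ref{L:tree}(iii) with $z=x$, and apply \eqref{crude} to the resulting child. This gives $W(\nu)\le H(x)+2\alpha^3r+8\alpha^2r$, which implies \eqref{stay}.

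\smallskip
\noindent\textbf{Step 2.} Every branching node $\nu=(x,r,D)$ satisfies
\begin{equation}\label{below}
W(\nu)\ge V_{\eta(D)}(x)-\alpha r .
\end{equation}
Indeed, let $\nu'$ be a child with center $y$, and put $\eta=\eta(D)$. By \eqref{crude} and \eqref{V},
\[
c(\nu,\nu')+W(\nu')\ge\eta\|y-x\|+V_\eta(y)-14\alpha^2r\ge V_\eta(x)-\alpha r .
\]

\noindent\textbf{Step 3.} We show by induction that every node $\nu=(x,r,D)$ on the path from the root to $\omega$ satisfies
\begin{equation}\label{ind}
d(x)\le15r/\mu,\qquad\text{and}\qquad d(x)\le r\ \text{ if $\nu$ is branching}.
\end{equation}
This holds at the root. Assume it at $\nu$, and let $\nu'=(y,r',D')$ be the next node on the path. If $\nu$ is forced, then $d(y)<r'$ by Lemma \ref{L:tree}(ii).

Suppose that $\nu$ is branching, so that $r'=\alpha^2r$. Put $\eta=\eta(D)$. By \eqref{near}, a minimizer $z$ in the definition of $V_\eta(x)$ lies in $B(x,3r)$. Apply Lemma \ref{L:tree}(iii) to $z$, and apply \eqref{stay} to the resulting child. Since $H(z)=f_u(z)$, we obtain
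\[
W(\nu)\le V_\eta(x)+3\alpha r'.
\]
Optimality of $\omega$ gives $W(\nu)=c(\nu,\nu')+W(\nu')\ge\eta\|y-x\|+W(\nu')$. As $V_\eta$ is $\eta$-Lipschitz, it follows that
\begin{equation}\label{winner}
W(\nu')\le V_\eta(y)+3\alpha r'.
\end{equation}
On the other hand, \eqref{crude} and \eqref{V} give $W(\nu')\ge V_\eta(y)+\mu d(y)-14r'$. Hence $d(y)\le15r'/\mu$.

Suppose in addition that $\nu'$ is branching. Since $D'\subsetneq D$, we have $\eta(D')\ge\eta+\mu/J$. By \eqref{below} and \eqref{V},
\[
W(\nu')\ge V_\eta(y)+\frac\mu J\,d(y)-\alpha r'.
\]
Together with \eqref{winner}, this yields $d(y)\le4\alpha Jr'/\mu=20\kappa r'/J\le r'$. The induction is complete.

At the leaf $\omega$, \eqref{ind} gives $d(x_\omega)\le\eps R$.
\end{proof}

\subsection{Finding an optimal leaf}

Lemma \ref{L:transfer} concerns exact minimizers, so we must find an optimal leaf exactly. We perturb the costs to separate it from its competitors. This is the idea of the isolation lemma \cite{MVV} and of the winner gap of Beier and V\"ocking \cite{BV}; it serves a similar purpose in mechanism design \cite{DR}. We use exponential perturbations, as in \cite{KV}.

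\begin{proof}[Proof of Theorem \ref{T:upper}]
\textbf{The method.} Draw a uniformly random weight $v$, and put $\Phi:=(1+\mu)f_v$. Forced edges cost $-8r$, as above. An edge $b$ from a branching node $(x,r,D)$ to a child with center $y$ costs
\[
\eta(D)\|y-x\|+\alpha^3r\,(1-\xi_b/J^3).
\]
Here the $\xi_b$ are exponential random variables of mean one, independent of each other and of $v$. Nodes are expanded, and the $\xi_b$ are drawn, only when needed.

The method walks down from the root. At a forced node it goes to the only child. At a branching node $\nu$ it constructs the next six generations of descendants. Among the nodes $\omega$ of the sixth generation and the leaves of earlier generations, it picks one minimizing $\Phi(x_\omega)+c(\nu,\omega)$. It then moves one edge towards that node. On reaching a leaf it returns the center.

\smallskip
\noindent\textbf{Admissibility.} The tree has at most $2M^J$ branching edges. Since $J\ge121$, we have $\ln M\le7m\ln J\le3(\ln J)^2\le J$. Also $p_0\ge1/J$. Hence the event $\mathcal G$ that all $\xi_b\le J^3$ satisfies
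\[
\Prob(\mathcal G^c)\le2\exp(J^2-J^3)\le\frac1{4J}\le\frac{p_0}4 .
\]
On $\mathcal G$ the costs are admissible. Condition on such costs, and apply Lemma \ref{L:transfer} to the centers and total costs of the leaves. Proposition \ref{P:leaves} then gives
\begin{equation}\label{good}
\Prob\bigl(\mathcal G\text{ holds and every $\Phi$-optimal leaf has }d(x_\omega)\le\eps R\bigr)\ge\tfrac34p_0 .
\end{equation}

\noindent\textbf{Isolation.} Let $b$ be an edge leaving a branching node of radius $r$. Call $\Phi(x_\omega)+c(\text{root},\omega)$ the value of a leaf $\omega$. Let $\delta_b$ be the least value of a leaf whose path avoids $b$, minus the least value of a leaf whose path uses $b$. Both kinds of leaves exist because $M\ge2$. We have
\[
\delta_b=\alpha^3rJ^{-3}(\xi_b-t_b),
\]
where the real number $t_b$ depends only on $v$ and the other exponential variables. Call $b$ \emph{ambiguous} if $0\le\delta_b\le28\alpha^6r$, that is, if $t_b\le\xi_b\le t_b+28J^{-3}$. For every real $t$ and $\sigma>0$,
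\[
\Prob(t\le\xi_b\le t+\sigma)\le\sigma\,\Prob(\xi_b>t).
\]
Thus $\Prob(b\text{ is ambiguous})\le28J^{-3}\,\Prob(\delta_b>0)$. An edge with $\delta_b>0$ lies on every optimal path, so there are at most $J$ such edges. Summing over $b$ gives
\begin{equation}\label{amb}
\Prob(\text{some edge is ambiguous})\le28J^{-2}\le\frac1{4J}\le\frac{p_0}4 .
\end{equation}

Suppose that $\mathcal G$ holds and no edge is ambiguous. Fix a $\Phi$-optimal leaf, and let $\nu$ be a branching node of radius $r$ on its path. The next edge $b$ of this path has $\delta_b\ge0$, and hence $\delta_b>28\alpha^6r$. So the corresponding child minimizes $c(\nu,\nu')+W_\Phi(\nu')$ by a margin greater than $28\alpha^6r$. By \eqref{crude}, truncating after six generations changes each of these quantities by at most $14\alpha^6r$. The method therefore follows the path to the optimal leaf. By \eqref{good} and \eqref{amb}, it succeeds with probability at least $p_0/2$.

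\smallskip
\noindent\textbf{Number of calls.} All functions minimized in an expansion are $2$-Lipschitz. Including the evaluation of $F$ at the computed points, each $y_w$ costs at most $144J^{12}+2$ calls, and each test at most $J$ calls. One expansion thus costs at most $MJ^{14}\le J^{14m}$ calls. Since $\mu/15\ge\alpha$, a path contains at most $2+\ln(1/\eps)$ nodes other than its leaf. At most $J$ of them are branching, and each of these causes at most $2M^5$ expansions. The total is at most
\[
J^{14m}\bigl(2+\ln(1/\eps)+2J^{35m+1}\bigr)\le J^{50m}\bigl(1+\ln(1/\eps)\bigr).\qedhere
\]
\end{proof}

\section{Lower bounds}

We construct problems with about $\kappa^{m-1}$ sharp ridges. In the region that a method can explore, only one ridge leads to $E_w$, but the oracle answers do not reveal which one. We begin with a standard tool: the resisting oracle of Nemirovski and Yudin \cite{NY}, together with its randomized form \cite{WS}.

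Write $x=(s,t)\in\R^{n_1}\times\R^{n_2}$. Fix integers $N,k\ge1$ and a number $\zeta>0$, and let $n_2\ge2N+k$. For an orthonormal system $w=(w_1,\dots,w_N)$ in $\R^{n_2}$, define the open sets
\[
O_j:=\{(s,t):|\langle w_i,t\rangle|<\zeta\text{ for }j\le i\le N\},\qquad1\le j\le N .
\]

\begin{lemma}\label{L:hide}
Consider problems with objectives $F_{w,a}$, where $a$ ranges over a finite set. Suppose that all data given to the method are the same for these problems, that $\|t\|\le1$ on $A$, and that the oracle returns the subgradient of least norm. Suppose that on $O_j$ the map $F_{w,a}$ equals a $C$-convex map $F^j$ that depends only on $w_1,\dots,w_j$, and continuously so. Let a method make fewer than $N$ calls and return $k$ points. Consider the event that it returns the same points for all $a$ and that these points lie in $O_N$.
\begin{itemize}
\item[(i)] If $w$ is uniformly distributed, this event has probability at least
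\[
1-\frac{N^2+k}{\zeta^2(n_2-N)}.
\]
\item[(ii)] If the method is deterministic, this event occurs for some $w$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix the random numbers of the method, and consider the auxiliary run in which the $j$th call is answered using $F^j$. The $j$th query point $x^j=(s^j,t^j)$ depends only on $w_1,\dots,w_{j-1}$. The outputs depend only on $w_1,\dots,w_{N-1}$. Suppose that $x^j\in O_j$ for every $j$ and that the outputs lie in $O_N$. Since the sets $O_j$ are open, the true run then agrees with the auxiliary run for every $a$, and the event occurs.

(i). Let $i\ge j$. Given $w_1,\dots,w_{j-1}$, the vector $w_i$ is uniform on the unit sphere of a subspace of dimension greater than $n_2-N$. Hence $\mathbb E\langle w_i,t^j\rangle^2\le1/(n_2-N)$. The same bound holds for $w_N$ and each output. Apply Markov's inequality to these at most $N^2+k$ pairs.

(ii). Choose the vectors successively. Take $w_j$ orthogonal to $w_1,\dots,w_{j-1}$ and to the $t$-components of the first $j$ queries, as far as these exist. Take $w_N$ orthogonal also to the $t$-components of the outputs. This is possible because $n_2\ge2N+k$.
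\end{proof}

\begin{theorem}\label{T:lower}
Let $m\ge2$, $\kappa\ge96m$ and $N:=\lfloor(8\kappa^2\eps)^{-2}\rfloor\ge1$. Consider a method that makes fewer than $N$ oracle calls and returns $k$ points.
\begin{itemize}
\item[(i)] In every sufficiently large dimension there is a problem in $\mathcal P(\kappa)$ for which the returned points include an $\eps$-solution with probability at most $k\,(25m/\kappa)^{m-1}$.
\item[(ii)] If the method is deterministic and $k<(\kappa/(24m))^{m-1}$, then in every dimension $n\ge m+2N+k$ there is a problem in $\mathcal P(\kappa)$ for which no returned point is an $\eps$-solution.
\end{itemize}
\end{theorem}

\begin{proof}
Take $n_1=m-1$, $A=\{(s,t):\|s\|\le1,\ \|t\|\le1\}$, $x_0=0$ and $R=2$.

\smallskip
\noindent\textbf{Step 1: a function whose negative values are hidden.} Put
\[
t_i:=\langle w_i,t\rangle,\qquad b_i:=(16N)^{-i},\qquad\beta_j:=1-\frac j{2N},\qquad\zeta:=\frac{b_N}2,
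\]
and define
\[
\psi_j(t):=\max_{\xi\in\R^j_+,\ \|\xi\|_2=1}\ \sum_{i=1}^j\xi_i(b_i-t_i),\qquad\psi:=\max_{1\le j\le N}\beta_j\psi_j .
\]
These functions are convex and $1$-Lipschitz. If $t_i<b_i$ for some $i\le j$, then $\psi_j(t)=\bigl(\sum_{i\le j}(b_i-t_i)_+^2\bigr)^{1/2}$. Evaluating at $t=N^{-1/2}\sum_iw_i$ gives
\begin{equation}\label{depth}
\Lambda:=-\min_{\|t\|\le1}\psi(t)\ge\frac1{4\sqrt N}.
\end{equation}
Let $t^*$ attain this minimum.

On $O_j$ we have $\psi_j\ge b_j/2>0$. For $l>j$ we have there
\[
\psi_l\le\psi_j+\frac32\sum_{i>j}b_i\le\psi_j+2b_{j+1}\le\Bigl(1+\frac1{4N}\Bigr)\psi_j ,
\]
while $\beta_l\le(1-\frac1{2N})\beta_j$. Therefore
\begin{equation}\label{local}
\psi=\max_{l\le j}\beta_l\psi_l>0\quad\text{on }O_j .
\end{equation}

We also need the following estimate. If $\|t\|\le1$ and $\psi(t)>0$, then there is $t'$ with
\begin{equation}\label{repair}
\|t'\|\le1,\qquad\psi(t')\le0,\qquad\|t'-t\|\le8\psi(t).
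\end{equation}
To see this, let $S:=\{t:t_i\ge b_i\text{ for all }i\}$, on which $\psi\le0$. Let $\bar t$ be the projection of $t$ onto $S$. Then $\delta:=\|\bar t-t\|=\psi_N(t)\le2\psi(t)$. The point $\bar b:=\sum_ib_iw_i$ lies in $S$ and has norm at most $1/2$. So $t':=(\bar t+2\delta\bar b)/(1+2\delta)$ lies in $S$, has norm at most one, and satisfies $\|t'-t\|\le4\delta$.

\smallskip
\noindent\textbf{Step 2: the ridges.} Put
\[
\gamma:=\frac{12m}\kappa\le\frac18,\qquad h:=\frac1{44m\sqrt N}.
\]
Let $\Sigma$ be a maximal subset of the unit ball of $\R^{m-1}$ whose points are at mutual distance at least $2\gamma$. Comparing volumes gives
\begin{equation}\label{count}
|\Sigma|\ge(2\gamma)^{-(m-1)}=\bigl(\kappa/(24m)\bigr)^{m-1}.
\end{equation}
For $a\in\Sigma$, put $\ell_a(s):=\langle a,s\rangle-h\|a\|^2/2$. Define the convex functions
\[
g_0(s):=\max\Bigl\{\max_{a\in\Sigma}\bigl(\ell_a(s)+\gamma\|s-ha\|\bigr),\ 5m(\|s\|-h)\Bigr\},\qquad G_a:=g_0-\ell_a .
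\]
For $a'\in\Sigma\setminus\{a\}$ we have
\[
\ell_a(ha)-\ell_{a'}(ha)=\frac h2\|a-a'\|^2\ge\gamma\|ha-ha'\| .
\]
Also $\ell_a(ha)\ge0\ge5m(\|ha\|-h)$. Hence
\begin{equation}\label{ridge}
G_a(ha)=0,\qquad G_a(s)\ge\gamma\|s-ha\| .
\end{equation}
With $\rho=\|s-ha\|$, the last term in $g_0$ and \eqref{depth} give
\[
G_a(s)\ge5m(\rho-2h)-\rho-h/2\ge4m\rho-11mh\ge4m\rho-\Lambda .
\]
Consequently,
\begin{equation}\label{wall}
G_a(s)>\Lambda\quad\Longrightarrow\quad G_a(s)\ge2m\|s-ha\| .
\end{equation}

\noindent\textbf{Step 3: the objective.} By John's theorem \cite{John}, every convex body of dimension $m-1$ has an affine image lying between $B(0,1)$ and $B(0,m-1)$. Affine maps on the hyperplane containing $K$ are restrictions of linear maps. So there is a linear map $T:\R^{m-1}\to\R^m$ such that
\[
B(0,1)\subseteq-T^*K\subseteq B(0,m-1).
\]
For $a\in\Sigma$, define
\[
g(s,t):=\max\{g_0(s)+\psi(t),\ \ell_a(s)\},\qquad F_{w,a}(s,t):=Ts+g(s,t)\,e .
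\]
Put $G(s,t):=(G_a(s)+\psi(t))_+$, so that $g=\ell_a+G$. For $v\in K$,
\begin{equation}\label{fv}
f_v(s,t)=G(s,t)+\langle a+T^*v,s\rangle-h\|a\|^2/2,\qquad\|a+T^*v\|\le m .
\end{equation}
The function $g$ is convex and $(5m+1)$-Lipschitz. Hence $F_{w,a}$ is $C$-convex and $L$-Lipschitz with $L=6m$. By \eqref{local} and $g_0\ge\ell_a$, the hypothesis of Lemma \ref{L:hide} holds with
\[
F^j(s,t)=Ts+\Bigl(g_0(s)+\max_{l\le j}\beta_l\psi_l(t)\Bigr)e .
\]

\noindent\textbf{Step 4: the merit function.} We claim that
\begin{equation}\label{sandwich}
G/2\le\theta\le G\quad\text{on }A .
\end{equation}
Some $v\in K$ has $T^*v=-a$. For this $v$, \eqref{dual} and \eqref{fv} give $\theta\le G$.

For the other inequality, let $(s,t)\in A$. If $G_a(s)\le\Lambda$, put $s'=s$. Otherwise put $s'=ha+\frac{\Lambda}{G_a(s)}(s-ha)$. In the second case, \eqref{wall} and $\psi(t)\ge-\Lambda$ give
\[
\|s-s'\|=\frac{\|s-ha\|}{G_a(s)}\bigl(G_a(s)-\Lambda\bigr)\le\frac{G(s,t)}{2m}.
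\]
In both cases $(s',t^*)\in A$ and $G_a(s')\le\Lambda$, so $G(s',t^*)=0$. By \eqref{fv}, for every $v\in K$,
\begin{equation}\label{compare}
f_v(s,t)-f_v(s',t^*)\ge G(s,t)-m\|s-s'\|\ge G(s,t)/2 .
\end{equation}
This proves \eqref{sandwich}. In particular, $E_w=\{x\in A:G(x)=0\}$.

\smallskip
\noindent\textbf{Step 5: the error bound.} Let $x=(s,t)\in A$ with $G(x)>0$. If $\psi(t)>0$, put $z:=(ha,t')$ with $t'$ as in \eqref{repair}. Then $z\in E_w$, and \eqref{ridge} gives
\[
\|z-x\|\le G_a(s)/\gamma+8\psi(t)\le G(x)/\gamma .
\]
If $\psi(t)\le0$, put $z:=\bigl(ha-\frac{\psi(t)}{G_a(s)}(s-ha),\,t\bigr)$. Then $z\in E_w$ by convexity of $G_a$, and
\[
\|z-x\|=\frac{\|s-ha\|}{G_a(s)}\,G(x)\le G(x)/\gamma .
\]
By \eqref{sandwich}, \eqref{EB} holds with $\tau=2/\gamma$. Since $L\tau=\kappa$, all these problems belong to $\mathcal P(\kappa)$.

\smallskip
\noindent\textbf{Step 6: conclusion.} Let $(s,t)\in A\cap O_N$ be an $\eps$-solution for $F_{w,a}$. Then $\psi(t)>0$, so \eqref{ridge} and \eqref{sandwich} give $\gamma\|s-ha\|/2\le\eps LR=12m\eps$. Moreover,
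\[
\eps\le\frac1{8\kappa^2\sqrt N}<\frac3{22\kappa^2\sqrt N}=\frac{\gamma^2h}{24m}.
\]
Hence $\|s-ha\|<\gamma h$. The points $ha$ are at mutual distance at least $2\gamma h$. So each point of $A\cap O_N$ is an $\eps$-solution for at most one $a\in\Sigma$.

On the event of Lemma \ref{L:hide}, the method therefore succeeds for at most $k$ values of $a$. Together with \eqref{count}, this proves (ii). For (i), take $w$ and $a$ independent and uniformly distributed. The probability of success is at most
\[
k\Bigl(\frac{24m}\kappa\Bigr)^{m-1}+\frac{N^2+k}{\zeta^2(n_2-N)},
\]
which is less than $k(25m/\kappa)^{m-1}$ for large $n_2$. The same bound then holds for some fixed pair $(w,a)$.
\end{proof}

\begin{remark}
These problems also satisfy the directional derivative condition that Han \cite{Han1,Han2} showed to be sufficient for an error bound. Namely, every $x\in A\setminus E_w$ has a feasible unit direction along which the derivative of $\theta$ is at most $-1/\tau$.

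Indeed, \eqref{dual} and \eqref{fv} show that $\theta(s,t)=G(s,t)-\chi(s)$, where $\chi$ is convex and $m$-Lipschitz. By \eqref{compare} and $\theta\le G$, the function $\chi$ vanishes on the convex set $Z=\{s\in B(0,1):G_a(s)\le\Lambda\}$. Move from $x=(s,t)$ towards the point $z$ of Step 5. If $s\in Z$, the first component stays in $Z$. If $s\notin Z$, the first component of $z-x$ has norm at most $G(x)/(2m)$, by \eqref{wall}. In both cases
\[
\theta'(x;z-x)\le-G(x)/2\le-\|z-x\|/\tau .
\]
So Theorem \ref{T:lower} remains true when this condition is imposed as well.
\end{remark}

For completeness we show that the logarithm in Theorem \ref{T:upper} is needed, however small the fixed probability of success. This is a scalar fact, obtained by the same standard technique.

\begin{proposition}\label{P:log}
If $\kappa\ge9$ and $p\in(0,1]$, then $\mathcal N_\kappa(\eps,p)>\log_2(1/\eps)-2$.
\end{proposition}

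\begin{proof}
Suppose that a method makes at most $N-1\le\log_2(1/\eps)-2$ calls, so that $2^{-N}\ge2\eps$. Take $n_1=0$, $A=B(0,1)$, $x_0=0$, $R=1$ and $\zeta=2^{-N}/16$. Put $z_j:=\sum_{i\le j}2^{-i}w_i$, with $z_0=0$, and
\[
P_j(t):=\|t-z_{j-1}\|-8\langle w_j,t\rangle+6\cdot2^{-j}\quad(1\le j\le N),\qquad P_{N+1}(t):=\|t-z_N\| .
\]
Let $P:=\max_jP_j$ and $F:=P\,e$. We have $\|z_l-z_{j-1}\|\le2\cdot2^{-j}$ for $l\ge j$. Hence $P(z_N)=0$, and so $\theta=P\ge\|\cdot-z_N\|$. The problem belongs to $\mathcal P(\kappa)$ with $L=9$.

On $O_j$, for $l>j$,
\[
P_l(t)\le\|t-z_{j-1}\|+5\cdot2^{-j}+8\zeta\le\|t-z_{j-1}\|+6\cdot2^{-j}-8\zeta\le P_j(t).
\]
Thus Lemma \ref{L:hide} applies. On $O_N$ we have $P\ge P_N\ge5\cdot2^{-N}>9\eps$. The probability of success, averaged over $w$, therefore tends to zero as $n_2\to\infty$.
\end{proof}

\section{The confidence threshold}

We can now state the main result.

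\begin{theorem}\label{T:main}
Let $m\ge2$, let $C\subseteq\R^m$ be a closed convex pointed cone with nonempty interior, and let $\kappa\ge96m$ and $\eps\in(0,1)$.
\begin{itemize}
\item[(i)] If $0<p\le(12\kappa)^{-(m-1)}$, then
\[
\log_2(1/\eps)-2<\mathcal N_\kappa(\eps,p)\le(11\kappa)^{50m^2}\bigl(1+\ln(1/\eps)\bigr).
\]
\item[(ii)] If $(25m/\kappa)^{m-1}<p\le1$, then
\[
\bigl\lfloor(8\kappa^2\eps)^{-2}\bigr\rfloor\le\mathcal N_\kappa(\eps,p)\le\lceil\eps^{-2}\rceil .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Since $\theta\le Ld$, part (i) follows from Theorem \ref{T:upper} and Proposition \ref{P:log}. Part (ii) follows from Theorem \ref{T:lower}(i) with $k=1$ and from \eqref{trivial}.
\end{proof}

With one objective, the probability of success is amplified by repeating a method and keeping the best output. Theorem \ref{T:main} shows that with several objectives no rule for choosing among the outputs can raise the probability above $(25m/\kappa)^{m-1}$ at logarithmic cost. One can still return all the outputs, and the resulting list has optimal length up to a factor depending on $m$.

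\begin{corollary}\label{C:list}
Let $m\ge2$ and $\kappa\ge96m$, and require that the returned list contain an $\eps$-solution with probability at least $2/3$ on every problem in $\mathcal P(\kappa)$.
\begin{itemize}
\item[(i)] A list of length $\lceil2(12\kappa)^{m-1}\rceil$ can be produced with $(11\kappa)^{O(m^2)}(1+\ln(1/\eps))$ calls.
\item[(ii)] A list of length at most $\frac12(\kappa/(25m))^{m-1}$ requires $\lfloor(8\kappa^2\eps)^{-2}\rfloor$ calls.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), use independent runs of the method of Theorem \ref{T:upper}. They all fail with probability at most $\exp(-2)<1/3$. Part (ii) follows from Theorem \ref{T:lower}(i).
\end{proof}

\begin{remark}
In \cite{LNY,Han1} the objective is linear, and the difficulty lies in the feasible set. Both bounds have versions for this setting, with accuracy measured by the distance to $E_w$. Let $A=\{x\in A_0:g(x)\le0\}$, where $A_0$ is a known closed convex set and queries and outputs lie in $A_0$. Suppose that $g$ is convex, $L_g$-Lipschitz and given by a first-order oracle, and that $d(\cdot,A)\le g_+$ on $A_0$.

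For the upper bound, consider $\widetilde F=F+2Lg_+e$ on $A_0$. The infima of the weighted sums are unchanged. If $\bar x$ is the projection of $x$ onto $A$, then \eqref{dual} gives
\[
\widetilde\theta(x)\ge\theta(\bar x)+L\,d(x,A),
\]
with equality on $A$. The penalized problem thus has the same set $E_w$ and satisfies \eqref{EB} with the same $\tau$. Theorem \ref{T:upper} applies with $\kappa$ replaced by $(1+2L_g)\kappa$.

For the lower bound, take the problems of Theorem \ref{T:lower} and add a variable $y\in[-6m,6m]$. Impose the constraint $g(s,t)-y\le0$, and use the linear objective $Ts+ye$. The new merit function is $\theta(s,t)+y-g(s,t)$. The new solution set is the graph of $g$ over $E_w$, and \eqref{EB} holds with constant $6m\tau$. A call for the constraint is simulated by one call for $F_{w,a}$, and deleting $y$ does not increase the distance to the solution set. So the lower bound carries over, with constants changed by factors depending only on $m$.
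\end{remark}

\section{Conclusion}

For convex Lipschitz vector problems, the error bound \eqref{EB} yields both finite termination of a proximal step and a linear rate independent of the dimension, each with probability at least of order $\kappa^{-(m-1)}$. For fixed $m$ and $\kappa\ge96m$, requiring a sufficiently large multiple of this probability raises the worst-case complexity to order $\eps^{-2}$. In the hard problems, short lists containing an accurate point are cheap to produce, and the cost lies in recognizing that point.

Several questions remain.
\begin{itemize}
\item[(i)] Theorem \ref{T:main} does not cover $(12\kappa)^{-(m-1)}<p\le(25m/\kappa)^{m-1}$. Is there a single critical probability, or do intermediate rates occur?
\item[(ii)] Can the factor $\kappa^{O(m^2)}$ in Theorem \ref{T:upper} be replaced by a polynomial in $\kappa$ and $m$, with the same order of success probability?
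\item[(iii)] The proof of Theorem \ref{T:lower}(i) uses dimension $\exp(O(N\log N))$ for fixed $m$, $\kappa$ and $k$. Does the randomized lower bound hold in dimension polynomial in $1/\eps$, as the deterministic one does?
\end{itemize}

\end{document}
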